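\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The dimension needed for narrow tuning: Ring attractors without global inhibition in the neural engineering framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

The neural engineering framework turns a low-dimensional feature and a set of tuning curves into recurrent connectivity. Barak and Romani showed that when an angle is embedded in two dimensions, the resulting threshold-linear network lacks global inhibition, and is stable only if more than half of its neurons are active. Here we determine how far this limit can be lowered by embedding the angle in more dimensions, still without global inhibition. We study local stability in a rotation-invariant continuum of neurons. With mirror-symmetric tuning, the least dimension that allows an active fraction of at most $a$ is exactly $2\lfloor 1/a\rfloor$ for threshold-linear neurons. It is of order $\log(1/a)$ for a rectified power law with exponent $p<1$, and at most four for saturating neurons. For $p>1$, no dimension suffices once $a\le 1-1/p$. The symmetry assumption is essential: skewed, single-peaked tuning curves need only $O(\log(1/a))$ dimensions for every fixed $p\ge1$.

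\section{Introduction}

Ring attractors store an angle in the position of a bump of activity \cite{amari,benyishai}. Their connectivity can be designed by hand, or computed from the desired tuning curves. The neural engineering framework (NEF, \cite{eliasmith}) takes the second route. It guarantees that the desired states are fixed points, but it does not guarantee that they are stable.

Barak and Romani \cite{barak} solved the NEF for the feature $(\cos\psi,\sin\psi)$ and threshold-linear neurons. The connectivity they obtained has zero mean, and the bump is stable only when it covers more than half of the ring. They could lift this restriction by appending a constant coordinate to the feature, which supplies global inhibition. They regarded that remedy as ad hoc, and suggested that limits on tuning curves may extend beyond their example.

Later studies examined the stability of trained or minimum-norm connectivity, both for heterogeneous rings \cite{darshan,clark} and for random patterns \cite{cohen}. The last of these found a strong dependence on the threshold and on the exponent of the transfer function. To our knowledge, none of them determines how the attainable tuning width depends on the dimension of the feature, which is also the rank of the connectivity.

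We address this question for features whose coordinates all vary with the angle, allowing any set of harmonics. For mirror-symmetric tuning we find four regimes, set by the transfer function. The bound of one half in \cite{barak} turns out to be the first term of the sharp sequence $1/2,1/3,1/4,\dots$, for dimensions $2,4,6,\dots$. We then show that skewed tuning reduces the dimension exponentially for threshold-linear neurons, and makes arbitrarily narrow tuning possible for supralinear ones.

\section{General framework}

Neurons are labeled by an angle $\theta$. We write $\av{v}=\int v\,d\theta/2\pi$ and $v_k=\av{ve^{-ik\theta}}$. The rates obey
\begin{equation}
\dot r=-r+f(Jr+I_e),
\label{eq:rate}
\end{equation}
with a uniform drive $I_e$ of either sign. The transfer function $f$ is continuous, vanishes for $z\le0$, and has a continuous positive derivative for $z>0$. We consider power laws $f(z)=[z]_+^p$ with $p>0$, and \emph{saturating} functions, meaning that $f$ is bounded and $zf'(z)\to0$ as $z\to\infty$. The rate of a leaky integrate-and-fire neuron with a refractory period is saturating.

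Let $S$ be a set of $K$ positive integers. The feature is
\begin{equation}
x(\psi)=(\cos k\psi,\sin k\psi)_{k\in S}\in\mathbb R^d,\qquad d=2K.
\end{equation}
Let $V$ be the $d$-dimensional space of real trigonometric polynomials with frequencies in $S$. A rotation-invariant encoder $\phi$ gives neuron $\theta$ the input $h(\theta-\psi)$, where $h\in V$ and $h_k\ne0$ for $k\in S$. The total input, the tuning curve and the gain are
\begin{equation}
u=h+I_e,\qquad g=f(u),\qquad D=f'(u).
\end{equation}

The NEF decoder $W$ must recover $x(\psi)$ from $g(\theta-\psi)$. In complex notation, its rows satisfy $\av{w^{(k)}(\theta)g(\theta-\psi)}=e^{ik\psi}$. This is possible exactly when $g_k\ne0$, and the solution of minimal norm is $w^{(k)}=e^{ik\theta}/\overline{g_k}$. The connectivity $J=\phi W$ is therefore the convolution with Fourier coefficients
\begin{equation}
J_k=h_k/g_k\quad(|k|\in S),\qquad J_k=0\quad\text{otherwise}.
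\label{eq:J}
\end{equation}
It has rank $d$, and it has no global inhibition: $J_0=0$. If $h$ is even, then $J$ is symmetric. The model of \cite{barak} is the case $S=\{1\}$, $p=1$.

The recurrent input $y=Jr\in V$ obeys the closed equation $\dot y=-y+Jf(y+I_e)$. A \emph{bump} is a nonzero fixed point $h$ of this equation for which all zeros of $u$ are simple. The equation is continuously differentiable near a bump (Appendix A), with Jacobian $-1+T$, where
\begin{equation}
Tv=J(Dv),\qquad v\in V.
\end{equation}
Rotation invariance gives $Th'=h'$. We call the bump \emph{stable} if this eigenvalue $1$ is algebraically simple and all other eigenvalues of $T$ have real part less than $1$. The ring of rotated bumps then attracts nearby inputs $y$, and the rates follow by Equation \ref{eq:rate}.

The \emph{active fraction} $\alpha$ is the fraction of the ring on which $u>0$. A bump is \emph{single-peaked} if this set is one arc, containing one critical point of $u$.

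\section{The cost of narrow tuning}

For $0<a<1$, let $d_f(a)$ be the least $d$ for which some $S$, some even $h$ and some $I_e$ give, through Equation \ref{eq:J}, a stable bump with $\alpha\le a$.

\begin{theorem}[Mirror-symmetric tuning]\label{thm:sym}
\leavevmode
\begin{enumerate}
\item[(i)] If $f(z)=[z]_+^p$ with $p>1$, then $d_f(a)=\infty$ for $a\le1-1/p$.
\item[(ii)] If $f(z)=[z]_+$, then $d_f(a)=2\lfloor1/a\rfloor$.
\item[(iii)] If $f(z)=[z]_+^p$ with $0<p<1$, there is a constant $C_p$ such that
\[
\frac{\log(1/a)}{\log(2+4/p)}\le d_f(a)\le C_p\log(2/a).
\]
\item[(iv)] If $f$ is saturating, then $d_f(a)=2$ for $a>1/4$, and $d_f(a)=4$ for $a\le1/4$.
\end{enumerate}
The upper bounds are attained by single-peaked bumps. The lower bounds hold for every stable bump of every symmetric convolution $J$ of rank $d$ with $J_0=0$, whether or not $J$ was obtained from the NEF.
\end{theorem}

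\begin{theorem}[Skewed tuning]\label{thm:skew}
Let $f(z)=[z]_+^p$ with $p\ge1$, and do not require $h$ to be even. There is a constant $C_p$ such that, for every $0<a<1$, some NEF network with $d\le C_p\log(2/a)$ has a stable single-peaked bump with $\alpha\le a$.
\end{theorem}

The following sections prove these statements in order.

\section{Stability constrains the external drive}

The lower bounds for power laws all come from perturbing the height of the bump.

\begin{lemma}\label{lem:drive}
Let $f(z)=[z]_+^p$ and let $J$ be symmetric. Every stable bump satisfies
\begin{equation}
p\av{gh}<\av{gu},\qquad\text{equivalently}\qquad I_e\av{g}>\Big(1-\frac1p\Big)\av{gu}.
\label{eq:drive}
\end{equation}
\end{lemma}

\begin{proof}
The gain $D$ is integrable, so $D^{1/2}JD^{1/2}$ is a self-adjoint operator of finite rank on $L^2$. It has the same nonzero eigenvalues as $T$, with multiplicities. Its Rayleigh quotient is thus less than $1$, except on multiples of $D^{1/2}u'$. The function $D^{1/2}u$ is not such a multiple, because $u>0$ and $u'=0$ at the maximum of $u$. Hence $\av{Du\,J(Du)}<\av{Du^2}$. Substituting $Du=pg$ and $Jg=h$ gives the claim.
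\end{proof}

For $p=1$, this is the familiar link between stability and positive definiteness on the active neurons \cite{hahnloser}. For $I_e=0$, the same perturbation is an exact eigenvector with growth rate $p-1$, as noted in \cite{cohen}.

Part (i) follows at once. Since $h$ has zero mean, $I_e=\av u\le\av{[u]_+}$. On the active set $g$ is an increasing function of $u$, so their covariance on that set is nonnegative:
\[
\av{gu}\ge\av g\av{[u]_+}/\alpha .
\]
For $p>1$, inserting both estimates in Equation \ref{eq:drive} gives $\alpha>1-1/p$, whatever the dimension.

\section{Threshold-linear neurons}

\paragraph{Lower bound.} We use the following result \cite[Theorem 1.1]{ismailov}, which extends a theorem of Babenko \cite{babenko}. The fraction of the ring on which a nonzero $h\in V$ is positive is at least the maximal density of a set of integers no two of which differ by an element of $S$. That density is at least $1/(K+1)$: repeatedly select the smallest remaining positive integer $n$ and discard the $K$ integers $n+S$.

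If $I_e>0$, the active set contains both $\{h>0\}$ and the nonempty open set $\{-I_e<h<0\}$. Thus, for any $f$ and without any symmetry assumption,
\begin{equation}
I_e>0\quad\Longrightarrow\quad\alpha>\frac1{K+1}.
\label{eq:measure}
\end{equation}
For $p=1$, Lemma \ref{lem:drive} says that stability forces $I_e>0$. So $\alpha\le a$ requires $K+1>1/a$, that is, $K\ge\lfloor1/a\rfloor$.

\paragraph{Construction.} Let $K=\lfloor1/a\rfloor$, $S=\{1,\dots,K\}$ and $\theta_0=\pi/(K+1)<\pi a$. We start from the extremal polynomial of \cite{babenko}, and show that a small perturbation of it is dynamically stable. Put
\[
q(\theta)=\sum_{k=1}^K\sin(k\theta_0)\cos k\theta .
\]
Comparing Fourier coefficients gives
\[
(\cos\theta-\cos\theta_0)\,q(\theta)=\tfrac12\sin\theta_0\,\big(1+\cos(K+1)\theta\big).
\]
The right side is nonnegative and has double zeros at $\pm\theta_0$. Therefore $P=q/(\cos\theta-\cos\theta_0)$ is a nonnegative cosine polynomial of degree $K-1$, with $\av P>0$. Define
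\begin{equation}
u=(\cos\theta-\cos\theta_C)(P+\eta),\qquad I_e=\av u,\qquad h=u-I_e.
\end{equation}
Choose $\theta_C$ slightly above $\theta_0$, with $\theta_C<\min(\pi a,\pi/K)$, and then choose $\eta>0$ small. Then $u$ is close to $q$, so $h_k>0$ for all $k\in S$. Moreover,
\[
I_e=(\cos\theta_0-\cos\theta_C)\av P-\eta\cos\theta_C>0 .
\]
The zeros of $u$ are simple and the active set is $|\theta|<\theta_C$, so $\alpha<a$. The profile is single-peaked, because $u'=-2\sum kh_k\sin k\theta<0$ on $(0,\theta_C]$.

\paragraph{Stability.} Here $D$ is the indicator of the active set. For $k,l\in S$, let
\[
M^+_{kl}=2\av{D\cos k\theta\cos l\theta},\qquad M^-_{kl}=2\av{D\sin k\theta\sin l\theta}.
\]
The entries of $M^-$ are positive, since $K\theta_C<\pi$. The entries of $M^+$ are positive too, although the cosines can change sign. This is clear on the diagonal. Off the diagonal, with $\xi=k\theta_C$ and $\zeta=l\theta_C$,
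\begin{align*}
\frac{\pi}{\theta_C}M^+_{kl}
&=\frac{\sin(\xi-\zeta)}{\xi-\zeta}+\frac{\sin(\xi+\zeta)}{\xi+\zeta}\\
&=\frac{2\xi\zeta\sin\xi\sin\zeta}{\xi^2-\zeta^2}\left(\frac{\cot\zeta}{\zeta}-\frac{\cot\xi}{\xi}\right)>0,
\end{align*}
because $(\cot\xi/\xi)'=-(\xi+\sin\xi\cos\xi)/(\xi\sin\xi)^2<0$ on $(0,\pi)$.

Since $g=D(h+I_e)$, we obtain
\begin{equation}
g_k=\sum_lM^+_{kl}h_l+I_e\frac{\sin k\theta_C}{\pi k}>\sum_lM^+_{kl}h_l>0 .
\label{eq:gk}
\end{equation}
The decoder therefore exists, and $J_k>0$. On even and odd functions, $T$ acts by the positive matrices $T^\pm_{kl}=J_kM^\pm_{kl}$. Equation \ref{eq:gk} says that $\sum_lT^+_{kl}h_l<h_k$ for every $k$, so $T^+$ has spectral radius less than $1$. The matrix $T^-$ has the positive eigenvector $(kh_k)$ with eigenvalue $1$. By the Perron--Frobenius theorem, this eigenvalue is simple and all others have smaller modulus. The bump is stable, which proves part (ii).

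For example, in four dimensions the profile $(\cos\theta-\cos\theta_C)(1+\eta+\cos\theta)$ is stable for any half-width $\pi/3<\theta_C<\pi/2$ and small $\eta>0$. No mirror-symmetric profile with two harmonics reaches $\pi/3$.

\section{Sublinear neurons}

\paragraph{Lower bound.} Let $0<p<1$. Lemma \ref{lem:drive} gives $I_e\av g>-(1-p)\av{gh}$, and hence $I_e>-(1-p)\max h$. Writing $b=h/\max h$, the active set contains $\{b\ge1-p\}$. We bound the size of this set by counting how many rotations of $b$ can be far apart.

Consider the convex bodies
\[
\mathcal C=\{v\in V:v\le1\},\qquad \mathcal C_0=\mathcal C\cap(-\mathcal C)=\{v\in V:\|v\|_\infty\le1\}.
\]
The first is bounded because $1-v$ is nonnegative with mean $1$, which gives $|v_k|\le1$. Their volumes satisfy $|\mathcal C_0|\ge2^{-d}|\mathcal C|$. This is a case of an inequality of Milman and Pajor \cite{milman}, with a short proof here. The function $\Phi(z)=|\mathcal C\cap(z-\mathcal C)|$ is supported on $2\mathcal C$ and has integral $|\mathcal C|^2$, so $\Phi(z)\ge2^{-d}|\mathcal C|$ for some $z$. By the Brunn--Minkowski inequality, $\Phi^{1/d}$ is concave on $2\mathcal C$. It is invariant under rotations of the ring, and the rotations of $z$ average to zero. Hence $\Phi(0)\ge\Phi(z)$.

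Now take a maximal family $b^1,\dots,b^m$ of rotations of $b$ whose pairwise distances in the supremum norm exceed $p$. The sets $b^i+(p/2)\mathcal C_0$ are disjoint and lie in $(1+p/2)\mathcal C$. Comparing volumes gives $m\le(2+4/p)^d$. Every rotation of $b$ is within $p$ of some $b^i$, so a fraction at least $1/m$ of all rotations are within $p$ of the same $b^i$. At a point where $b^i=1$, all these rotations are at least $1-p$. Therefore
\begin{equation}
\alpha\ge1/m\ge(2+4/p)^{-d}.
\end{equation}

\paragraph{From the line to the ring.} For the upper bound, we build one stable bump on the real line and then approximate its connectivity on a long ring, using few harmonics. A \emph{stable line bump} consists of a real kernel $j\in C_c^\infty(\mathbb R)$, a constant $c>0$, and a solution of $U=j*f(U)-c$, with two properties:
\begin{enumerate}
\item[(a)] $U$ is positive on a bounded interval $(s_-,s_+)$ and negative outside its closure. On that closure, $U'$ has exactly one zero, which is simple.
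\item[(b)] For a compact interval $Q$ containing $[s_-,s_+]$ in its interior, the compact operator $T_0v=j*(f'(U)v)$ on $C(Q)$ has $1$ as an algebraically simple eigenvalue. All its other eigenvalues have real part less than $1$.
\end{enumerate}

\begin{lemma}\label{lem:sparse}
Suppose that $f$ admits a stable line bump. Then there is a constant $C$ such that, for every $0<a<1$, some NEF network with $d\le C\log(2/a)$ has a stable single-peaked bump with $\alpha\le a$. If $j$ and $U$ are even, $h$ can be taken even.
\end{lemma}

The proof is in Appendix B.

\paragraph{Construction.} For $0<s_0<\pi/2$, put $c=\cos s_0$. Let $G=(\cos s-c)^p$ on $|s|<s_0$ and $G=0$ elsewhere. Define
\[
j(s)=\frac{\chi(s)\cos s}{\int G(t)\cos t\,dt},
\]
where $0\le\chi\le1$ is smooth and even, equals $1$ for $|s|\le\pi/2+2s_0$, and vanishes for $|s|\ge3\pi/2$.

For $|s|\le\pi/2+s_0$ the cutoff plays no role, and $(j*G)(s)=\cos s$. For larger $|s|$ the convolution involves only nonpositive values of $j$. Thus $U=j*G-c$ satisfies $f(U)=G$ and property (a).

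On $Q=[-\pi/2,\pi/2]$, the range of $T_0$ is spanned by $\sin s$ and $\cos s$. These are eigenfunctions, with eigenvalues $1$ and
\[
\mu=\frac{\int f'(U)\cos^2s\,ds}{\int G\cos s\,ds}.
\]
As $s_0\to\pi/2$, the numerator tends to $p\int_Q\cos^{p+1}s\,ds$ (Appendix A), and the denominator tends to $\int_Q\cos^{p+1}s\,ds$. So $\mu\to p<1$, and (b) holds for $s_0$ near $\pi/2$. Lemma \ref{lem:sparse} completes part (iii).

\section{Saturating neurons}

If $d=2$, then after a rotation $h$ is a positive multiple of $\cos k\theta$. The eigenvalues of $T$ are $1$ and $\av{D\cos^2k\theta}/\av{D\sin^2k\theta}$. When $\alpha\le1/4$, we have $\cos^2k\theta>\sin^2k\theta$ on the active set, so the bump is unstable. This is the lower bound in part (iv).

For the upper bounds we use strong encoders, which bring the network close to Amari's model with a step nonlinearity \cite{amari}. Let $b=\sum_{k\in S}c_k\cos k\theta$ satisfy $b'<0$ on $(0,\pi)$. Choose $\theta_C\in(0,\pi)$ with $\sin k\theta_C\ne0$ for $k\in S$, and set $u=\beta\,(b-b(\theta_C))$. As $\beta\to\infty$,
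\[
g_k\to f(\infty)\frac{\sin k\theta_C}{\pi k}\ne0,\qquad
\beta D\,d\theta\to\frac{f(\infty)}{|b'(\theta_C)|}(\delta_{\theta_C}+\delta_{-\theta_C}).
\]
The second limit is weak convergence of measures. It follows from a change of variables near $\pm\theta_C$, and from $zf'(z)\to0$ elsewhere.

Hence the decoder exists for large $\beta$, and $T$ converges to an operator of rank at most one on each of the odd and even subspaces. The odd part has eigenvalue $1$, with eigenvector $b'$. The even part has trace
\begin{equation}
\mu=\frac1{|b'(\theta_C)|}\sum_{k\in S}kc_k\frac{\cos^2k\theta_C}{\sin k\theta_C}.
\label{eq:mu}
\end{equation}
If $\mu<1$, the bump is stable for all sufficiently large $\beta$.

For $b=\cos\theta$ we recover the classical value $\mu=\cot^2\theta_C$. Taking $\theta_C$ slightly above $\pi/4$ shows that $d_f(a)=2$ for $a>1/4$.

For $a\le1/4$, fix an integer $m>1/a$ and take
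\[
b=\cos\theta+\epsilon\cos m\theta,\qquad \theta_C=\frac{\pi+\eta}m,\qquad
\epsilon=\frac{\cos^2\theta_C\,\sin\eta}{m\sin\theta_C\cos^2\eta}.
\]
For small $\eta>0$ we have $\theta_C<\pi a$ and $0<\epsilon m^2<1$. Since $|\sin m\theta|\le m\sin\theta$ on $(0,\pi)$, it follows that $b'<0$ there. The two terms in Equation \ref{eq:mu} cancel, so $\mu=0$. This proves part (iv).

The second harmonic is nearly absent from the bump, but it appears as soon as the width changes. It thus provides negative feedback on the width while barely altering the tuning curve.

\section{Skewed tuning curves}

We now prove Theorem \ref{thm:skew}. By Lemma \ref{lem:sparse}, it suffices to find one stable line bump for each $p\ge1$. Its drive $-c$ is negative, which Lemma \ref{lem:drive} forbids for symmetric networks. Non-reciprocal excitatory--inhibitory circuits are known to support stable activity in this regime \cite{jercog}. Here the same has to be achieved within a single translation-invariant population.

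Our profile has a long, low shoulder followed by a tall, narrow peak. The foot of the shoulder drives the peak, and the peak drives the shoulder, while neither has much effect on itself.

\paragraph{The profile.} For a large parameter $\lambda$, let $H=H_1+H_2+H_3$, where
\begin{equation}
H_1=e^s,\qquad H_2=\lambda^2e^{\lambda(s-1)},\qquad H_3=-\lambda^2e^{2\lambda(s-1)}.
\end{equation}
Denote the three exponents by $(\nu_1,\nu_2,\nu_3)=(1,\lambda,2\lambda)$. Let $c=H(0)$, which tends to $1$ as $\lambda\to\infty$.

The function $e^{-2\lambda s}H'$ has a negative derivative and changes sign. So $H$ has exactly one critical point, a nondegenerate maximum. For large $\lambda$ we have $H(1)=e>c$ and $H(1+1/\lambda)<0$. Hence $H-c$ is positive exactly on an interval $(0,s_+)$, with $1<s_+<1+1/\lambda$.

\paragraph{The kernel.} Put $G=f(H-c)$ and
\[
Z_i=\int Ge^{-\nu_is}\,ds,\qquad j^0=\sum_{i=1}^3H_i/Z_i .
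\]
Then $j^0*G=H$. The kernel $j^0$ is negative for large $s$ and tends to zero as $s\to-\infty$. Let $j=\chi j^0$, where $0\le\chi\le1$ is a smooth, compactly supported function equal to $1$ on $[-R,R]$. Since $G$ is supported in $[0,2]$, for large $R$ we have
\[
j*G=H\ \text{ on }|s|\le R-2,\qquad j*G<c\ \text{ elsewhere}.
\]
Thus $U=j*G-c$ satisfies $f(U)=G$ and property (a).

\paragraph{Stability.} On $Q=[-1,2]$, the range of $T_0$ lies in the span of the $H_i$. On this span it has the matrix
\begin{equation}
N_{ik}=\frac1{Z_i}\int_0^{s_+}f'(U)\,e^{-\nu_is}H_k\,ds .
\end{equation}
One eigenvalue is $1$, with eigenfunction $H'$. We find the other two from the trace and the determinant. The constants in the following estimates depend only on $p$.
\begin{itemize}
\item We have $U=O(\lambda^2)$ on $(0,s_+)$. Since $p\ge1$, this gives $f'(U)=O(\lambda^{2p-2})$.
\item On $[1-2/\lambda,1-1/\lambda]$ we have $U\ge\lambda^2/10$. Hence $1/Z_1=O(\lambda^{1-2p})$.
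\item On $[0,1/\lambda]$ we have $H'\ge1$, so $U\ge s$. Hence $1/Z_2$ and $1/Z_3$ are $O(\lambda^{p+1})$.
\item For $i,k\in\{2,3\}$ and $0\le s\le s_+$, we have $e^{-\nu_is}|H_k|\le\lambda^2e^{1-\lambda}$.
\end{itemize}
It follows that $N_{11}=O(1/\lambda)$, that the four entries with $i,k\in\{2,3\}$ are exponentially small, and that all entries grow at most polynomially in $\lambda$.

The trace of $N$ therefore tends to zero. So does the determinant, because each of its six terms contains an exponentially small entry. The two remaining eigenvalues thus have sum tending to $-1$ and product tending to $0$, and they converge to $-1$ and $0$. Property (b) holds for large $\lambda$, which proves Theorem \ref{thm:skew}.

\section{Discussion}

The restriction found by Barak and Romani persists in every dimension for threshold-linear neurons with symmetric connectivity. At rank $d$, the infimum of the stable active fractions is exactly $2/(d+2)$. An active fraction of $5\%$ therefore needs forty dimensions that vary with the angle, whereas three dimensions suffice if one of them is constant \cite{barak}.

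Training the decoder against noise does not help. For an even target, ridge regression replaces Equation \ref{eq:J} by $J_k=h_kg_k/(g_k^2+\sigma^2)$. This connectivity is still symmetric with zero mean, so the lower bounds of Theorem \ref{thm:sym} apply to any stable bump that it supports.

The linear cost can be avoided by changing either the neurons or the symmetry of their tuning. Both routes share a price. By Equation \ref{eq:measure}, a bump with $\alpha\le2/(d+2)$ has $I_e\le0$, so the silent state is also a fixed point. If one insists on a positive drive, then $2\lfloor1/a\rfloor$ is the exact threshold-linear answer even among skewed tuning curves.

Our results concern static bumps, local stability, and a continuum of neurons with a common tuning shape. We have not estimated basins of attraction, and the constants in the logarithmic constructions may be very large. We do not know the narrowest symmetric bump for $p>1$, only that its active fraction exceeds $1-1/p$. Nor do we know whether the logarithm in Theorem \ref{thm:skew} is necessary.

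\section{Appendix A -- Linearization at the threshold}

The derivative $f'$ may be discontinuous or unbounded at zero. Let $u$ be a $C^1$ function with only simple zeros, on a circle or a compact interval, and let $u_n\to u$ in $C^1$. We claim that $f'(u_n)\to f'(u)$ in $L^1$.

Around each zero, choose a short interval $E$ on which $|u'|\ge2\kappa>0$. For large $n$, a change of variables gives
\[
\int_Ef'(u_n)\le\kappa^{-1}\max_Ef(u_n),
\]
and the same bound holds for $u$. These bounds become arbitrarily small as $E$ shrinks and $n$ grows. Outside these intervals the convergence is uniform, which proves the claim.

Since $f$ is locally absolutely continuous, $f(u+v)-f(u)=v\int_0^1f'(u+tv)\,dt$. The map $v\mapsto f(u+v)$ is therefore continuously differentiable from a neighborhood of zero in $C^1$ to $L^1$. On a small enough neighborhood,
\begin{equation}
\|f(u+v)-f(u)\|_1\le C\|v\|_\infty .
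\label{eq:lip}
\end{equation}

\section{Appendix B -- From a line bump to a low-rank ring}

We prove Lemma \ref{lem:sparse}. The harmonics are sampled at random, as in the method of random Fourier features \cite{rahimi}. The additional difficulty is that the NEF divides by the Fourier coefficients of the tuning curve. We must therefore avoid the frequencies at which those coefficients are small.

We work on a ring of length $L$, with frequencies $\omega\in(2\pi/L)\mathbb Z$ and convolution with respect to $ds$. Rescaling to $\theta=2\pi s/L$ changes neither $T$ nor the active fraction. Put $G=f(U)$ and $\hat v(\omega)=\int ve^{-i\omega s}ds$. For large $L$, we can regard $j$, $G$ and $U$ as functions on the ring, with
\[
j(s)=L^{-1}\sum_\omega\hat j(\omega)e^{i\omega s}.
\]
Since $\hat j$ decays rapidly, $L^{-1}\sum_\omega|\hat j(\omega)|\le B$ for a constant $B$ independent of $L\ge1$. The $C^2$ norm below is the largest supremum norm of the derivatives of order $0,1,2$. Fix a small $\delta>0$.

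\paragraph{Removing frequencies.} The function $\hat G$ is entire and not identically zero, so its real zeros have measure zero. Choose $0<\eta\le1$ such that
\[
\frac1{2\pi}\int_{|\hat G|\le\eta}(1+\omega^2)|\hat j(\omega)|\,d\omega<\delta .
\]
Let $j_\eta$ be the part of the Fourier series of $j$ with $\omega\ne0$ and $|\hat G(\omega)|>\eta$. The set $\{|\hat G|\le\eta\}$ is closed, so the upper limit of the corresponding Riemann sums is at most the integral above. The term $\omega=0$ is $O(1/L)$. For all large $L$, we thus have
\begin{equation}
\|j_\eta-j\|_\infty\le\delta,\qquad\|(j_\eta-j)*G\|_{C^2}\le\delta\eta .
\label{eq:remove}
\end{equation}
The factor $\eta$ in the second bound appears because $|\hat G|\le\eta$ at the discarded nonzero frequencies. The retained frequencies satisfy $|\omega|\le\Omega$, with $\Omega$ independent of $L$, because $\hat G$ vanishes at infinity.

\paragraph{Sampling.} Write $j_\eta=\sum_{\omega>0}b_\omega\cos(\omega s+\gamma_\omega)$, with $b_\omega\ge0$ and $\bar b=\sum b_\omega\le B$. Draw $n$ independent frequencies $\omega_i$ with probabilities $b_\omega/\bar b$, and set
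\[
\tilde j=\frac{\bar b}n\sum_{i=1}^n\cos(\omega_is+\gamma_{\omega_i}).
\]
Its expectation is $j_\eta$. Each function $\bar b\cos(\omega_is+\gamma_{\omega_i})$ has derivatives of order at most three bounded by $M=B(1+\Omega)^3$.

Put $\epsilon=\delta\eta/(1+\|G\|_1)$, and take a uniform grid of $\lceil4ML/\epsilon\rceil$ points. By Hoeffding's inequality, the probability that a derivative of $\tilde j-j_\eta$ of order at most two exceeds $\epsilon/2$ in modulus somewhere on the grid is at most
\[
6\lceil4ML/\epsilon\rceil\exp\!\big(-n\epsilon^2/8M^2\big).
\]
This is less than $1$ for some $n\le C_\delta\log L$. Using the bound $M$ between grid points, we obtain a sample with $\|\tilde j-j_\eta\|_{C^2}\le\epsilon$.

\paragraph{The NEF network.} Let $S$ consist of the sampled harmonics, so that $d\le2n$. Define $h=\tilde j*G$ and $I_e=-c$. The coefficients of $h$ are nonzero on $S$. If $j$ and $U$ are even, so is $h$. By Equation \ref{eq:remove},
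\[
\|\tilde j-j\|_\infty\le2\delta,\qquad\|u-U\|_{C^2}\le2\delta\eta .
\]
Outside $Q$, the function $U$ is bounded above by a negative constant. For small $\delta$, property (a) then shows that $u$ has two simple zeros and is single-peaked, with its active set inside $Q$.

Equation \ref{eq:lip} gives $\|g-G\|_1\le C_1\delta\eta$, where $C_1$ does not depend on $\delta$, $\eta$ or $L$. At each sampled frequency $|\hat G|>\eta$, and so
\[
|\hat g/\hat G-1|\le C_1\delta .
\]
If $C_1\delta\le1/2$, then $\hat g\ne0$ at these frequencies, and the decoder exists. By Equation \ref{eq:J}, the NEF kernel $J$ is obtained by multiplying the Fourier coefficients of $\tilde j$ by $\hat G/\hat g$. Hence
\[
\|J-j\|_\infty\le(2+2C_1B)\,\delta .
\]

\paragraph{Stability.} Consider the operator $v\mapsto J*(f'(u)v)$ on $C(Q)$. Its range lies in the restriction of $V$ to $Q$, so it has the same nonzero eigenvalues as $T$, with algebraic multiplicities. Its distance from $T_0$ in operator norm is at most
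\[
\|J-j\|_\infty\|f'(u)\|_1+\|j\|_\infty\|f'(u)-f'(U)\|_1 .
\]
By Appendix A, this tends to zero with $\delta$, uniformly over the large values of $L$ considered above.

Under small perturbations in norm, the spectrum is upper semicontinuous and the total multiplicity near an isolated eigenvalue is preserved \cite{kato}. For small $\delta$, property (b) thus implies that $T$ has one simple eigenvalue near $1$, and that all its other eigenvalues have real part less than $1$. The simple eigenvalue equals $1$, because $Th'=h'$. The bump is stable.

Fix such a $\delta$. The construction works for all $L\ge L_0$, with $\alpha\le|Q|/L$ and $d\le2C_\delta\log L$. Taking $L=\max(L_0,|Q|/a)$ proves the lemma. \qed

\end{document}
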